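# A short proof of consistency for the graphical conditional randomisation test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Xie, Tian and Huang proved that their graphical conditional randomisation test is uniformly consistent in Gaussian linear models, even with more background covariates than observations. Their proof couples the nonlinear sampler to an oracle Gaussian chain and computes the cross moments of that chain. We give a short proof that needs neither step. The sampler is stationary, so the states at the two ends of a sweep are each Gaussian. One operator norm bound, applied to the two states separately, shows that a sweep acts on linear statistics as a Gauss–Seidel iteration with a small error. This gives the full theorem, under weaker conditions on the graph and the precision matrix.

## 1 Introduction

We consider the power of randomisation tests of

$$H_0:\ Y\perp\!\!\!\perp X_{\mathcal T}\mid X_{\mathcal S},$$

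where $Y$ is a response, $X_{\mathcal T}$ is a group of target covariates and $X_{\mathcal S}$ contains the background covariates. For covariates from a Gaussian graphical model with unknown parameters, Lin et al. (2026) proposed the graphical conditional randomisation test ($G$-CRT). It ranks the observed targets among copies produced by a few sweeps of a Markov chain.

The chain is not run until it mixes, so the copies retain some of the signal. Its updates are also nonlinear, so the data and the copies need not be jointly Gaussian. Theorem 3 of Lin et al. (2026), the central technical result of that paper, shows that the test is nevertheless uniformly consistent. Our contributions are as follows.

*(i) A short proof of consistency.* The original proof, in Appendix D.8 of that paper, rests on six lemmas. It constructs an oracle Gaussian chain, propagates coupling errors through $(n-1)t$-dimensional block operators, and estimates cross moments in block nuclear norms. It also proves concentration for ridge resolvents. We replace these steps by one linear identity for a sweep and one bound for a Gaussian matrix. The joint law of the data and a copy is never computed.

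*(ii) Weaker conditions.* The same argument allows a signal strength that does not increase with the number of edges among the targets. It does not need diagonal dominance of the precision matrix, and it is uniform in the number of sweeps.

For completeness, we also give a brief proof of the other power guarantee in that paper, which concerns the multivariate normal test (MVN-CRT).

Section 2 describes the test, Section 3 states the results, and Section 4 discusses what remains open. Appendix A contains all proofs.

### 1.1 Related literature

The conditional randomisation test is due to Candès et al. (2018). The sampler used here is that of Lin et al. (2025), who combined residual rotations with the hub-and-spoke scheme of Besag and Clifford (1989). Their power analysis treats goodness-of-fit tests on clique-star graphs, for which the law of the copies is explicit.

The closest work is Lin et al. (2026), which contains the only earlier proof that we know. We take three ideas from it: the matrix $F$ that describes the retained signal, the separation of background neighbours from target neighbours in a local update, and the final comparison of centred scores. The new ingredient is Proposition 1 and its proof from the marginal laws at the two ends of a sweep.

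The link between Gaussian Gibbs sampling and the Gauss–Seidel iteration is classical (Goodman and Sokal, 1989; Roberts and Sahu, 1997; Fox and Parker, 2017). So is the energy estimate for that iteration, which we reprove in the form used by Oswald (1994) and Oswald and Zhou (2017). From random matrix theory we use only the usual net argument and the bounds on extreme Gaussian singular values (Vershynin, 2012).

### 1.2 Notation

Column $j$ of a matrix $Z$ is $Z_j$, and $e_j$ is the $j$th coordinate vector. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. For $W\succ0$, put $\|x\|_W^2=x^\top Wx$. The positive constants $c$ and $C$ may change between occurrences and depend only on the fixed constants in the assumptions.

## 2 G-CRT construction

Let $X\in\mathbb R^{n\times p}$ have independent $\mathcal N_p(\mu,\Sigma)$ rows, where $\Sigma\succ0$. The precision matrix $\Omega=\Sigma^{-1}$ satisfies $\Omega_{jk}=0$ whenever $j\ne k$ are not adjacent in a given graph $G$. Label the targets $\mathcal T=\{1,\dots,t\}$ in their update order, and let $\mathcal S$ contain the other $s=p-t$ indices. With $N_j$ the neighbourhood of $j$ in $G$, define

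$$b=\max_{j\in\mathcal T}|N_j\cap\mathcal S|,\qquad g=\sum_{j\in\mathcal T}|N_j\cap\mathcal T|.$$

We assume $n>|N_j|+1$ for every target $j$. The conditions of Theorem 1 imply this for large $n$.

### 2.1 Residual rotation

To update target $j$, let $\Pi_j$ be the orthogonal projection onto the span of $\mathbf 1_n$ and the current columns indexed by $N_j$. Using fresh randomness, draw $U$ uniformly from the unit sphere of $\ker\Pi_j$, and set

$$X_j^{\rm new}=\Pi_jX_j+\|(I-\Pi_j)X_j\|\,U.\tag{2.1}$$

A forward sweep updates $1,\dots,t$, and a reverse sweep updates $t,\dots,1$.

### 2.2 Exchangeable copies and centred scores

Starting at $X^{(0)}=X$, perform $L$ forward sweeps to reach the hub. From the hub, run $M$ independent branches of $L$ reverse sweeps to obtain $X^{(1)},\dots,X^{(M)}$.

Let $H_0=I-\mathbf 1_n\mathbf 1_n^\top/n$ and fix $\ell>0$. Ridge regression on $X_{\mathcal S}$, with a free intercept and penalty $\ell n$, has the symmetric residual operator

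$$H=\Big(I+\frac{H_0X_{\mathcal S}X_{\mathcal S}^\top H_0}{\ell n}\Big)^{-1}H_0.\tag{2.2}$$

For the response vector $Y$, a penalty $\lambda_n>0$ and $v=0,\dots,M$, define

$$z_v=\frac1nX_{\mathcal T}^{(v)\top}H^2Y,\qquad D_v=\frac1nX_{\mathcal T}^{(v)\top}H^2X_{\mathcal T}^{(v)}+\frac{\lambda_n}{n}I.$$

Let $\bar z$ and $\bar D$ be their averages over $v$. With $W=I$ or $W=\bar D^{-1}$, the scores and the p-value are

$$T_v=\|z_v-\bar z\|_W^2,\qquad \mathrm{pVal}=\frac{1+\#\{1\le m\le M:T_m\ge T_0\}}{M+1}.\tag{2.3}$$

## 3 Power analysis

Throughout, the response satisfies

$$Y=\beta_0\mathbf 1_n+X_{\mathcal T}\beta+X_{\mathcal S}\beta_{\mathcal S}+\sigma\varepsilon,$$

where $\sigma>0$ and $\varepsilon\sim\mathcal N_n(0,I)$ is independent of $X$ and the sampler. Define

$$A=\Sigma_{\mathcal{TS}}\Sigma_{\mathcal{SS}}^{-1},\qquad V=\Sigma_{\mathcal{TT}}-A\Sigma_{\mathcal{ST}},\qquad \gamma=\beta_{\mathcal S}+A^\top\beta,\qquad r^2=\frac{\beta^\top V\beta}{\sigma^2}.$$

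Thus $V$ is the conditional covariance of the targets and $r\ge0$ is the signal strength. Let $\Theta=V^{-1}=\Omega_{\mathcal{TT}}$, and let $B$ be the lower triangular part of $\Theta$, including the diagonal.

### 3.1 Power of G-CRT

For fixed positive constants, consider the conditions

$$\begin{gathered}
s\le c_+n,\qquad v_-I\preceq V\preceq v_+I,\qquad \Sigma_{\mathcal{SS}}\preceq s_+I,\\
\|A\|\le\bar c,\qquad \|\gamma\|\le G_+\sigma.
\end{gathered}\tag{3.1}$$

A model includes its graph, target set and update order.

**Theorem 1.** *Fix $\ell,\kappa>0$, an integer $M\ge2$ and $\alpha\in[1/(M+1),1)$. Let $L\ge1$ and $\lambda_n>0$ depend arbitrarily on $n$. Let $\mathcal C_n$ be a class of models satisfying (3.1), $\|B\|\le\kappa$ and $r>0$. If*

$$\sup_{\mathcal C_n}\frac{b+g+t}{n}\to0,\qquad \sup_{\mathcal C_n}\frac{t}{nr^2}\to0,\tag{3.2}$$

*then, for either choice of $W$,*

$$\inf_{\mathcal C_n}\mathbb P(\mathrm{pVal}\le\alpha)\to1.$$

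To recover the original statement, let $J_{jj}=0$ and $J_{jk}=-\Theta_{jk}/\Theta_{jj}$ for $j\ne k$.

**Corollary 1** (Lin et al., 2026, Theorem 3). *The conclusion of Theorem 1 holds if the models in $\mathcal C_n$ satisfy (3.1), $\max\{\|J\|_1,\|J\|_\infty\}\le a<1$ and $0<h_n\le r\le r_+$, where $a$ and $r_+$ are fixed, and*

$$\sup_{\mathcal C_n}\frac bn\to0,\qquad \sup_{\mathcal C_n}\frac{g+t}{nh_n^2}\to0.$$

The original statement also fixes $L$, bounds $\lambda_n/n$, bounds $\sigma$ on both sides and bounds $\Sigma_{\mathcal{SS}}$ below. These restrictions are not needed.

Theorem 1 covers more than Corollary 1. For example, suppose that the targets form a clique in $G$ and $t=o(\sqrt n)$. The corollary requires $r\gg t/\sqrt n$, whereas the theorem requires $r\gg\sqrt{t/n}$. Also, when $t$ is bounded, $\|B\|\le\sqrt t/v_-$ is bounded without any condition on $J$.

Everything that we need about the dependence between the data and the copies is in the next result. Write $E^{(v)}=X^{(v)}_{\mathcal T}-\mathbb E(X_{\mathcal T}\mid X_{\mathcal S})$, and define

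$$F_\to=I-B^{-1}\Theta,\qquad F_\leftarrow=I-B^{-\top}\Theta,\qquad F=F_\leftarrow^LF_\to^L.$$

The first two are the forward and reverse Gauss–Seidel matrices of $\Theta$.

**Proposition 1.** *Suppose $v_-I\preceq V\preceq v_+I$ and $\|B\|\le\kappa$. Let $w\in\mathbb R^n$ be any measurable function of $(X,Y)$ with $\|w\|\le1$. Then, for $1\le m\le M$ and $x\in\mathbb R^t$,*

$$\mathbb E\big\|E^{(m)\top}w-FE^{(0)\top}w\big\|^2\le C(b+g+t),\qquad \|(I-F)x\|\ge c\|x\|.$$

*The constants depend only on $v_-$, $v_+$ and $\kappa$.*

The difficulty lies in the part of each column that the update preserves along its background neighbours. Bounding these parts column by column gives $bt$ in place of $b+t$, which is too large under (3.2). We bound them together in operator norm. The matrix to be bounded is a linear function of the state before a sweep plus a linear function of the state after it. Each summand is Gaussian given $X_{\mathcal S}$, and the triangle inequality makes their dependence irrelevant. The operator norm also makes their dependence on $w$ irrelevant.

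### 3.2 Separation rates for MVN-CRT

This subsection is independent of Section 3.1. Let $\mu=0$, $\beta_0=0$ and $d=n-s>0$. Project $X_{\mathcal T}$ and $Y$ onto $\operatorname{col}(X_{\mathcal S})^\perp$, and write the results in orthonormal coordinates as $Z\in\mathbb R^{d\times t}$ and $R\in\mathbb R^d$.

Given the data, the MVN-CRT copies of $Z$ have the law of $O_1Z,\dots,O_MZ$, where the $O_m$ are independent Haar orthogonal matrices. The p-value is computed as in (2.3) from one of

$$T_{\ell_2}=\frac{\|P_ZR\|^2}{\|R\|^2},\qquad T_{\ell_\infty}=\max_j\frac{|Z_j^\top R|}{\|Z_j\|\|R\|},$$

where $P_Z$ projects onto $\operatorname{col}(Z)$.

**Theorem 2** (Lin et al., 2026, Theorem 1). *Fix $\alpha,\epsilon,c_1\in(0,1)$, and let $s\le c_1n$ and $M\ge2/\alpha$. Consider models with $M_0^{-1}I\preceq\Sigma\preceq M_0I$, $\sigma\le M_1$ and $\|\beta\|^2+\|\beta_{\mathcal S}\|^2\le M_2$. In each case below, the power at level $\alpha$ is uniformly at least $1-\epsilon$ for all large $n$.*

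1. *The statistic is $T_{\ell_2}$, $t\le c_2n$ with $c_2<1-c_1$, and $\|V\beta\|\ge C_*t^{1/4}/\sqrt n$.*
2. *The statistic is $T_{\ell_\infty}$, $\log t=o(n)$, and $\|V\beta\|_\infty\ge C_*\sqrt{\log(et)/n}$.*

*Here $C_*$ depends only on $\alpha,\epsilon,M_0,M_1,M_2,c_1$ and, in the first case, $c_2$.*

As Lin et al. (2026) note, the matching lower bounds follow from Verzelen and Villers (2010). We do not revisit them.

## 4 Discussion

The proof of Proposition 1 uses neither the response model nor the ridge fit. It therefore applies to the normalised residual of any background regression, including the Lasso or a random forest. It concerns only statistics that are linear in the targets, so it does not settle the power of scores such as random forest importance.

We leave two questions open. The first is whether $g=o(n)$ can be replaced by a condition on the largest degree. The second is whether $G$-CRT with these scores is consistent for $r\gg t^{1/4}/\sqrt n$, the scale in Theorem 2.

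## A Proofs

Appendix A.1 gives two elementary lemmas. Appendix A.2 proves Proposition 1, and Appendix A.3 deduces Theorem 1 and Corollary 1. Appendix A.4 proves Theorem 2.

Adding constants to the columns of $X$ commutes with (2.1), and $H\mathbf 1_n=0$. We may therefore take $\mu=0$ and $\beta_0=0$. The *residual matrix* of a state $X$ of the sampler is then $E=X_{\mathcal T}-X_{\mathcal S}A^\top$. Since $\Omega_{\mathcal{ST}}=-A^\top\Theta$, we have $E\Theta e_j=X\Omega e_j$ for $j\in\mathcal T$. We call this vector the *innovation* at $j$.

### A.1 Auxiliary results

The first lemma restates the invariance property of Lin et al. (2025) in terms of innovations.

**Lemma 1** (Stationarity). *Every state of the sampler has the law of the observed covariate matrix. In particular, its residual matrix has independent $\mathcal N_t(0,V)$ rows and is independent of $(X_{\mathcal S},\varepsilon)$. An update of column $j$ changes its innovation $\xi$ into*

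$$\xi^{\rm new}=\Pi_j\xi+\|(I-\Pi_j)\xi\|\,U,\tag{A.1}$$

*and $\xi^{\rm new}\sim\mathcal N_n(0,\Theta_{jj}I)$ given the other current columns.*

*Proof.* Suppose that the current state $X$ has the stated law. Since $\Sigma\Omega e_j=e_j$, the vector $\xi=X\Omega e_j$ is $\mathcal N_n(0,\Theta_{jj}I)$ and is independent of the other columns.

The difference $\xi-\Theta_{jj}X_j$ is a combination of the neighbouring columns. Hence $(I-\Pi_j)\xi=\Theta_{jj}(I-\Pi_j)X_j$, and (2.1) gives (A.1). The direction of $(I-\Pi_j)\xi$ is uniform given its length, $\Pi_j\xi$ and the other columns. Redrawing it therefore preserves the conditional law of $\xi$, and so the law of $X$.

Induction over the updates proves stationarity. The independence assertion follows because $X_{\mathcal S}$ never changes and the sampler does not use $\varepsilon$. ∎

**Lemma 2** (Columnwise projections). *Let $P_1,\dots,P_t$ be fixed orthogonal projections in $\mathbb R^n$ of rank at most $k$, and put $\mathcal P(Z)=[P_1Z_1,\dots,P_tZ_t]$. If $Z\in\mathbb R^{n\times t}$ has independent $\mathcal N_t(0,\Gamma)$ rows, then*

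$$\mathbb E\|\mathcal P(Z)\|^2\le26\,\|\Gamma\|\,(k+t).$$

*Proof.* By scaling, assume $\|\Gamma\|=1$. Add to $Z$ an independent matrix with independent $\mathcal N_t(0,I-\Gamma)$ rows. By Jensen's inequality, this cannot decrease the left side, so we may assume $\Gamma=I$.

For a unit vector $x$, the vector $\mathcal P(Z)x$ is centred Gaussian with covariance $\sum_jx_j^2P_j$. The eigenvalues $\nu_i$ of this matrix lie in $[0,1]$ and sum to at most $k$. Since $1-\nu/2\ge e^{-\nu}$ on $[0,1]$,

$$\mathbb E\exp\big(\|\mathcal P(Z)x\|^2/4\big)=\prod_i(1-\nu_i/2)^{-1/2}\le e^{k/2}.$$

The unit sphere has a $1/2$-net of at most $5^t$ points, and $\|\mathcal P(Z)\|$ is at most twice the maximum of $\|\mathcal P(Z)x\|$ over this net (Vershynin, 2012, Lemmas 5.2 and 5.3). Thus $\mathbb E\exp(\|\mathcal P(Z)\|^2/16)\le5^te^{k/2}$. Jensen's inequality gives $\mathbb E\|\mathcal P(Z)\|^2\le8k+16t\log5\le26(k+t)$. ∎

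### A.2 Proof of Proposition 1

We use $v_+^{-1}I\preceq\Theta\preceq v_-^{-1}I$ and

$$2x^\top Bx=x^\top\Theta x+\sum_j\Theta_{jj}x_j^2.\tag{A.2}$$

In particular, $x^\top Bx\ge\|x\|^2/v_+$, so $\|B^{-1}\|\le v_+$.

**Step 1: An identity for one sweep.** Consider a forward sweep with initial residual matrix $E$ and final residual matrix $E'$. Let $\xi_j$ be the innovation at $j$ immediately after its update. At that time, columns $1,\dots,j$ have their final values and the others have their initial values. Thus $\xi_j=\sum_{k\le j}\Theta_{jk}E'_k+\sum_{k>j}\Theta_{jk}E_k$, or

$$\Xi:=[\xi_1,\dots,\xi_t]=E'B^\top+E(\Theta-B)^\top.\tag{A.3}$$

Consequently,

$$E'^\top w-F_\to E^\top w=B^{-1}\Xi^\top w.\tag{A.4}$$

**Step 2: The error in one sweep.** Let $\Pi_j$ be the projection used to update $j$ in this sweep. Let $P_j$ project onto the span of $\mathbf 1_n$ and the background neighbours of $j$. Split

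$$\xi_j^\top w=(P_j\xi_j)^\top w+\big((\Pi_j-P_j)\xi_j\big)^\top w+\big((I-\Pi_j)\xi_j\big)^\top w.$$

For each of the three terms, we bound the expected sum of squares over $j$.

*Background neighbours.* The first sum of squares is $\|\mathcal P(\Xi)^\top w\|^2\le\|\mathcal P(\Xi)\|^2$. By (A.3),

$$\|\mathcal P(\Xi)\|\le\|\mathcal P(E'B^\top)\|+\|\mathcal P(E(\Theta-B)^\top)\|.$$

Given $X_{\mathcal S}$, the $P_j$ are fixed and have rank at most $b+1$. By Lemma 1, each of $E'B^\top$ and $E(\Theta-B)^\top$ then has independent centred Gaussian rows, with a common covariance of norm at most $v_+(\kappa+v_-^{-1})^2$. Lemma 2, applied to each matrix separately, gives $\mathbb E\|\mathcal P(\Xi)\|^2\le C(b+t)$.

*Target neighbours.* Given the other current columns, $\Pi_j-P_j$ is a fixed orthogonal projection of rank at most $|N_j\cap\mathcal T|$. Lemma 1 gives

$$\mathbb E\|(\Pi_j-P_j)\xi_j\|^2\le\Theta_{jj}|N_j\cap\mathcal T|.$$

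Since $\|w\|\le1$, the second sum has expectation at most $g/v_-$.

*Fresh directions.* Condition on $(X,Y)$ and all earlier updates. This fixes $w$, $\Pi_j$ and, by (A.1), the length of $(I-\Pi_j)\xi_j$. Its direction is uniform in $\ker\Pi_j$. With $d_j=\dim\ker\Pi_j$, we obtain

$$\mathbb E\Big[\big(w^\top(I-\Pi_j)\xi_j\big)^2\Big]\le\mathbb E\,\frac{\|(I-\Pi_j)\xi_j\|^2}{d_j}=\Theta_{jj},$$

where the equality uses Lemma 1. The third sum has expectation at most $t/v_-$.

Together with (A.4), these bounds give

$$\mathbb E\|E'^\top w-F_\to E^\top w\|^2\le C(b+g+t).\tag{A.5}$$

For a reverse sweep, the same argument applies with $B^\top$ and $F_\leftarrow$ in place of $B$ and $F_\to$.

**Step 3: Contraction.** For $x\in\mathbb R^t$, put $y=B^{-1}\Theta x$. Then $F_\to x=x-y$ and $\Theta x=By$. By (A.2),

$$\|x\|_\Theta^2-\|F_\to x\|_\Theta^2=2y^\top By-y^\top\Theta y=\sum_j\Theta_{jj}y_j^2\ge\frac{\|\Theta x\|^2}{v_+\kappa^2}\ge\frac{\|x\|_\Theta^2}{v_+^2\kappa^2}.$$

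The same calculation holds for $B^\top$. Both sweep matrices therefore contract $\|\cdot\|_\Theta$ by the factor $\rho=\{1-(v_+\kappa)^{-2}\}^{1/2}<1$. It follows that

$$\|(I-F)x\|_\Theta\ge(1-\rho^2)\|x\|_\Theta.$$

Let $\eta_1,\dots,\eta_{2L}$ be the errors (A.4), or their reverse versions, in the sweeps leading from the data to copy $m$. Iterating gives

$$\big\|E^{(m)\top}w-FE^{(0)\top}w\big\|_\Theta\le\sum_{q=1}^{2L}\rho^{2L-q}\|\eta_q\|_\Theta.$$

By (A.5) and Minkowski's inequality, the right side has second moment at most $C(b+g+t)/(1-\rho)^2$. Both assertions follow because $\|\cdot\|_\Theta$ and $\|\cdot\|$ are equivalent, with constants depending only on $v_\pm$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* It suffices to prove convergence along an arbitrary sequence of models, one from each $\mathcal C_n$. Rescaling $Y$ does not change the p-value, so take $\sigma=1$. Then $cr\le\|\beta\|\le Cr$. Write $E=E^{(0)}$, so that $Y=X_{\mathcal S}\gamma+E\beta+\varepsilon$.

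**Step 1: Singular values.** If $Z$ is an $N\times k$ standard Gaussian matrix and $\tau\ge0$, then, with probability at least $1-2e^{-\tau^2/2}$,

$$\sqrt N-\sqrt k-\tau\le\|Zx\|\le\sqrt N+\sqrt k+\tau\quad\text{for all unit }x\in\mathbb R^k$$

(Vershynin, 2012, Corollary 5.35). Take $\tau=\sqrt n/4$. With probability tending to one, $\|X_{\mathcal S}\|^2\le Cn$. By (2.2), we then have $c\|H_0y\|\le\|Hy\|\le\|H_0y\|$ for all $y$.

By Lemma 1, each $Z\in\{E,X_{\mathcal T}^{(0)},\dots,X_{\mathcal T}^{(M)}\}$ has independent centred Gaussian rows, with covariance between $v_-I$ and $(v_++\bar c^2s_+)I$. In orthonormal coordinates on $\mathbf 1_n^\perp$, the matrix $H_0Z$ has $n-1$ such rows. Since $t=o(n)$ and $M$ is fixed, with probability tending to one all these matrices satisfy

$$cn\|x\|^2\le\|HZx\|^2\le Cn\|x\|^2\quad\text{for all }x\in\mathbb R^t.\tag{A.6}$$

On this event, the eigenvalues of $\bar D$ lie in $[c+\lambda_n/n,\,C+\lambda_n/n]$. Both choices of $W$ therefore have bounded condition number. Also, the vectors $w=H^2E\beta$ and $u=E^\top w/n$ satisfy

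$$\|w\|\le C\sqrt n\,r,\qquad \|u\|\ge\frac{\beta^\top u}{\|\beta\|}=\frac{\|HE\beta\|^2}{n\|\beta\|}\ge cr.\tag{A.7}$$

**Step 2: Differences of score vectors.** Let $w_0=H^2(X_{\mathcal S}\gamma+\varepsilon)$, so that $H^2Y=w+w_0$. Then

$$n(z_0-z_m)=(E-E^{(m)})^\top w+(E-E^{(m)})^\top w_0.$$

By Lemma 1, each $E^{(v)}$ is independent of $w_0$. Since $\|H\|\le1$,

$$\mathbb E\|E^{(v)\top}w_0\|^2=\operatorname{tr}(V)\,\mathbb E\|w_0\|^2\le v_+t\,n(s_+G_+^2+1)=o(n^2r^2).$$

Apply Proposition 1 to $w/\|w\|$, read as zero if $w=0$. With (A.7) and (3.2), it gives

$$\|E^{(m)\top}w-nFu\|=\|w\|\,O_{\mathbb P}\big(\sqrt{b+g+t}\big)=o_{\mathbb P}(nr).$$

Put $\delta=(I-F)u$. We have shown that $z_0-z_m=\delta+o_{\mathbb P}(r)$ in Euclidean norm for each $m$. Moreover, Proposition 1 and (A.7) give $\|\delta\|\ge cr$ with probability tending to one.

**Step 3: Comparison of the scores.** Since $z_0-\bar z=(M+1)^{-1}\sum_{m=1}^M(z_0-z_m)$,

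$$z_0-\bar z=\frac{M}{M+1}\delta+o_{\mathbb P}(r),\qquad z_m-\bar z=-\frac1{M+1}\delta+o_{\mathbb P}(r).$$

On the event (A.6), $W$ has bounded condition number and $\|\delta\|\ge cr$. Each remainder therefore has $W$-norm $o_{\mathbb P}(1)\,\|\delta\|_W$. Hence

$$\frac{T_0-T_m}{\|\delta\|_W^2}\xrightarrow{\ \mathbb P\ }\frac{M-1}{M+1}>0,\qquad m=1,\dots,M.$$

With probability tending to one, $T_0$ exceeds all $M$ copy scores, and then $\mathrm{pVal}=1/(M+1)\le\alpha$. ∎

*Proof of Corollary 1.* Let $J_<$ be the strictly lower triangular part of $J$. Then $B=\operatorname{diag}(\Theta)(I-J_<)$ and $\|J_<\|^2\le\|J_<\|_1\|J_<\|_\infty\le a^2$. Thus $\|B\|\le2/v_-$. Finally,

$$\frac{g+t}{n}\le r_+^2\,\frac{g+t}{nh_n^2},\qquad \frac{t}{nr^2}\le\frac{g+t}{nh_n^2},$$

so (3.2) holds. ∎

### A.4 Proof of Theorem 2

As in Lin et al. (2026), Markov's inequality handles the number of copies. If $\mathrm{pVal}>\alpha$, more than $\alpha(M+1)-1\ge\alpha M/2$ copy scores are at least $T_0$. Hence

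$$\mathbb P(\mathrm{pVal}>\alpha)\le\frac2\alpha\,\mathbb P(T_1\ge T_0).$$

It suffices to make the last probability at most $\alpha\epsilon/2$.

Given $X_{\mathcal S}$, the matrix $Z$ has independent $\mathcal N_t(0,V)$ rows, and $R=Z\beta+\sigma\varepsilon'$ with an independent $\varepsilon'\sim\mathcal N_d(0,I)$. Also $V\preceq M_0I$ and $d\ge(1-c_1)n$. The stochastic orders below are uniform over the models and do not depend on $C_*$.

**$\ell_2$ separation.** Let $k=d-t\ge(1-c_1-c_2)n$, and consider the increasing function $f(x)=kx/(1-x)$. Put $\Lambda=\|Z\beta\|^2/\sigma^2\sim r^2\chi_d^2$ and $\zeta=(Z\beta)^\top\varepsilon'/\|Z\beta\|\sim\mathcal N(0,1)$. Then

$$f(T_0)=\frac{\Lambda+2\sqrt\Lambda\,\zeta+\|P_Z\varepsilon'\|^2}{\|(I-P_Z)\varepsilon'\|^2/k}\ge\frac{\Lambda/2-2\zeta^2+\|P_Z\varepsilon'\|^2}{\|(I-P_Z)\varepsilon'\|^2/k}.$$

Chebyshev's inequality gives $\|P_Z\varepsilon'\|^2=t+O_{\mathbb P}(\sqrt t)$, and shows that the denominator and $\Lambda/(dr^2)$ are both $1+O_{\mathbb P}(n^{-1/2})$. Since $t\le n$, with probability tending to one,

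$$f(T_0)\ge dr^2/4+t+O_{\mathbb P}(\sqrt t).$$

The direction of $O_1^\top R$ is uniform given the data. Thus $T_1$ has the law of $T_0$ at $\beta=0$, and $f(T_1)=t+O_{\mathbb P}(\sqrt t)$. Finally,

$$dr^2\ge\frac{d\|V\beta\|^2}{M_0M_1^2}\ge cC_*^2\sqrt t,$$

so a sufficiently large $C_*$ gives the required bound.

**$\ell_\infty$ separation.** If $U$ is uniform on the unit sphere of $\mathbb R^d$ and $y$ is a fixed unit vector, then $\mathbb P(|U^\top y|\ge x)\le2e^{-dx^2/2}$ for $x\ge0$ (Ball, 1997, Lemma 2.2). A union bound over the columns of $O_1Z$, given the data, yields $T_1=O_{\mathbb P}(\sqrt{\log(et)/n})$.

Choose $j$ attaining $\|V\beta\|_\infty$. The correlation $\varrho$ between corresponding entries of $Z_j$ and $R$ satisfies

$$|\varrho|\ge\frac{\|V\beta\|_\infty}{\sqrt{M_0(M_1^2+M_0M_2)}}\ge cC_*\sqrt{\frac{\log(et)}n}.$$

Rescale $Z_j$ and $R$ so that their entries have unit variance. The averages $\|Z_j\|^2/d$, $\|R\|^2/d$ and $Z_j^\top R/d$ have means $1$, $1$ and $\varrho$, and variances at most $2/d$. Hence $T_0\ge|\varrho|+O_{\mathbb P}(n^{-1/2})$. A sufficiently large $C_*$ again gives the required bound. ∎
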